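\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}

\title{\LARGE\bf A Sharp Uncertainty Threshold for Robust Model-Free Asymmetric Bipartite Consensus under Channel-Wise DoS Attacks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much must be known about multivariable agents to reach exact asymmetric bipartite consensus when each agent sees only its neighborhood error. The agents obey the compact form dynamic linearization model. Their pseudo-Jacobians vary arbitrarily within relative distance $\gamma$ of known matrices, in any sign-invariant matrix norm. Link gains fluctuate within a relative tolerance $\epsilon\in(0,1)$, and denial-of-service (DoS) attacks may block each channel in any way short of permanently. We give an explicit threshold $\gamma^*$. For $\gamma<\gamma^*$, a sign-based algorithm with no global information reaches consensus on every structurally balanced digraph rooted at the leader. For $\gamma>\gamma^*$, every deterministic graph-independent protocol fails, whatever its memory, clock or identifiers, and however small $\epsilon$ is: if it regulates a lone nominal follower, it can be made to diverge on one fixed network. Equivalently, strict scaled diagonal dominance is sufficient and weak scaled dominance is necessary. For $p$ outputs and the spectral norm, $\gamma^*=1/\sqrt p$, although a lone follower tolerates any $\gamma<1$ when $\epsilon$ is small.
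\end{abstract}

\section{INTRODUCTION}

In a multi-agent system (MAS) with both cooperative and antagonistic links, the agents can settle on values of opposite sign \cite{altafini} and unequal size \cite{guo}. Model-free adaptive control pursues such goals through the data model $\Delta y(k+1)=\Phi(k)\Delta u(k)$, where the pseudo-partitioned Jacobian matrix (PPJM) $\Phi(k)$ is unknown and time-varying. Some prior knowledge of $\Phi(k)$ is unavoidable. For scalar agents one assumes a known sign \cite{bu}. For multi-input multi-output (MIMO) plants one usually assumes diagonal dominance \cite{houjin}, which enters as a device of the proof.

Denial-of-service (DoS) attacks remove part of the data. Convergence results typically limit the duration of the attack \cite{depersis,cao} or model it as random \cite{ma}. Zhang, Wang, Zhao and Zuo \cite{source} posed the unified resilient asymmetric bipartite consensus (URABC) problem. There, each MIMO agent on a signed digraph uses only its own inputs and its neighborhood asymmetric bipartite consensus error (NABCE), whose channels are attacked separately. Their analysis concerns bounded errors under Bernoulli attacks. It also assumes properties of the closed loop, namely that the input increments are bounded and have bounded ratios. This leaves a basic question: for which PPJM uncertainty can any algorithm reach consensus from this information?

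Our contributions are as follows. They concern PPJMs that vary arbitrarily in a sign-invariant norm ball of radius $\gamma$, and attacks that block no channel permanently. First, below an explicit radius $\gamma^*$ we give an algorithm that reaches exact consensus on every rooted, structurally balanced digraph. Under Bernoulli attacks it converges exponentially almost surely. Second, above $\gamma^*$ we prove that no deterministic graph-independent protocol succeeds if the link gains may fluctuate by any positive amount. Third, we show that the same threshold governs exact link gains: it separates no asymptotic amplification of reference variations from amplification exponential in the network size. The radius $\gamma^*$ is exactly where scaled diagonal dominance is lost. We do not decide the case $\gamma=\gamma^*$.

The closest classical result is the Chazan--Miranker criterion for asynchronous iterations \cite{chazan}. That criterion, like the analysis of consensus with rotated frames in \cite{rotation}, concerns a given linear update rule. Here the rule is arbitrary. Limits on general feedback laws are known for a single uncertain plant \cite{xie,liu}, for chains with homogeneous controllers \cite{farnam}, and for visibility preservation by asynchronous robots \cite{kirkpatrick}. To our knowledge, no threshold of the present kind was known. Our design borrows sign-based updates from \cite{senejohnny} and weighted maximum norms from \cite{bertsekas}. The lower bound adapts locking sequences \cite{blum} and indistinguishable executions \cite{flp}.

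\section{Preliminaries and Problem Formulation}

For $x\in\mathbb R^p$, let $|x|=\max_r|x_r|$. For a positive vector $d$, let $|x|_d=\max_r|x_r|/d_r$. The unit vectors are $e_r$, and $\mathbf 1$ is the all-ones vector. The function $\sgn$ acts entrywise, with $\sgn 0=1$. A matrix $A$ is \emph{strictly dominant} if $A_{rr}>\sum_{s\ne r}|A_{rs}|$ for all $r$, and \emph{weakly dominant} if this holds with $\ge$. We fix a \emph{sign-invariant} norm $\|\cdot\|$ on $\mathbb R^{p\times p}$, meaning one that is unchanged when a row or column is negated.

There are $N$ followers, with outputs $y_i\in\mathbb R^p$ and inputs $u_i\in\mathbb R^q$, and a leader that issues $y_d(k)$. The followers form two groups. Put $s_i=m_1>0$ in the first group and $s_i=-m_2<0$ in the second. Let $a_{ij}$ be the signed edge weights, with $a_{ii}=0$, and let $g_i$ be the pinning gains.

\begin{assumption}\label{a:graph}
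The network is structurally balanced, that is, $s_ia_{ij}s_j\ge0$ and $s_ig_i\ge0$. It has a spanning tree rooted at the leader.
\end{assumption}

\begin{assumption}\label{a:plant}
With $\Delta u_i(k)=u_i(k)-u_i(k-1)$,
\[
y_i(k+1)=y_i(k)+(I+E_i(k))B_i\,\Delta u_i(k).
\]
Here $B_i$ is known and has rank $p$, and $E_i(k)$ is an unknown sequence with $\|E_i(k)\|\le\gamma$.
\end{assumption}

This is the data model of \cite[Lemma 1]{source}, with $\gamma$ measuring what is unknown about the PPJM. Call $x_i=y_i/s_i$ the \emph{position} of follower $i$, and put $x_0=y_d$. The vector $v_i=B_i\Delta u_i/s_i$ can be chosen freely, and
\begin{equation}\label{eq:plant}
x_i(k+1)=x_i(k)+(I+E_i(k))v_i(k).
\end{equation}

The NABCE of \cite{source} equals $\sum_ja_{ij}s_j(x_j-x_i)+g_i(x_0-x_i)$. Its coefficients share one sign. We divide by their sum, a local number assumed known to follower $i$, and allow each link gain a relative error:
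\begin{equation}\label{eq:xi}
\xi_i(k)=\sum_{j=0}^Nw_{ij}\big(1+\delta_{ij}(k)\big)\big(x_j(k)-x_i(k)\big).
\end{equation}
Here $w_{ij}\ge0$, $w_{ii}=0$, $\sum_jw_{ij}=1$ and $|\delta_{ij}(k)|\le\epsilon<1$. Every such array $(w_{ij})$ arises from a structurally balanced network, for any given $s_i$. The model of \cite{source} has $\epsilon=0$.

Follower $i$ receives $H_i(k)=\diag(h_{i,r}(k))$ and $H_i(k)\xi_i(k)$, where $h_{i,r}(k)\in\{0,1\}$. Channel $r$ is \emph{delivered} when $h_{i,r}(k)=1$. An attack is \emph{non-permanent} if every channel of every follower is delivered infinitely often. It is \emph{Bernoulli} if all $h_{i,r}(k)$ are independent, with means $\bar h_{i,r}\in(0,1)$.

\begin{definition}
A \emph{protocol} is a family of deterministic maps that compute $\Delta u_i(k)$ from all data received by follower $i$ up to time $k$. The maps may depend on $k,i,N,s_i,B_i,\gamma,\epsilon$ and the norm, but not on $(w_{ij})$. No continuity or memory bound is required.
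\end{definition}

\begin{definition}\label{d:problem}
A \emph{run} is given by initial outputs, admissible sequences $E_i$ and $\delta_{ij}$, a non-permanent attack, and a reference. Unless stated otherwise, the reference is eventually constant. A protocol solves the \emph{exact URABC problem} if $x_i(k)-y_d(k)\to0$ for all $i$, in every run on every network satisfying Assumption~\ref{a:graph}. It is \emph{regulating} if this holds on the \emph{nominal star}, where $w_{i0}=1$ and $E_i\equiv0$ for all $i$.
\end{definition}

\begin{remark}
We ask for convergence, which is the objective (2) of \cite{source}, because frozen inputs already keep the errors bounded. Every solution of the exact problem is regulating.
\end{remark}

The threshold is defined by
\begin{equation}\label{eq:star}
\begin{gathered}
\beta_r(v)=\max_{\|E\|\le1}|(Ev)_r|,\\
\gamma^*=\max_{d\ge0,\ d\ne0}\ \min_r\frac{d_r}{\beta_r(d)}.
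\end{gathered}
\end{equation}

\begin{lemma}\label{l:norm}
(a) Each $\beta_r$ is a norm that depends only on the moduli of the entries. The maximum defining $\gamma^*$ is attained at a positive vector.

(b) For all $v$ and $r$, and either sign, some $E$ with $\|E\|\le\gamma$ satisfies $Ev=\pm\gamma\beta_r(v)e_r$.

(c) We have $\gamma<\gamma^*$ if and only if, for some $d>0$, all matrices $(I+E)\diag(d)$ with $\|E\|\le\gamma$ are strictly dominant. The same holds with $\gamma\le\gamma^*$ and weak dominance.
\end{lemma}

\begin{proof}
(a) The unit ball is a compact neighborhood of $0$ that is invariant under negating columns. This gives the first claim. The minimum in \eqref{eq:star} is scale-invariant and continuous, and it is positive exactly when $d>0$.

(b) Take a maximizer for $\beta_r(v)$ and average it with the matrix obtained by negating all its rows except row $r$. Then multiply by $\pm\gamma$.

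(c) By negating columns, the minimum of $(1+E_{rr})d_r-\sum_{s\ne r}|E_{rs}|d_s$ over $\|E\|\le\gamma$ equals $d_r-\gamma\beta_r(d)$.
\end{proof}

\section{Resilient Algorithm Design}

Let $d>0$ attain the maximum in \eqref{eq:star}. Define
\[
\psi_n(s)=s\sqrt{\ln(2+1/s)/n},\qquad\psi_n(0)=0.
\]
This function increases in $s$, since the derivative of $n\psi_n^2$ is $2s\ln(2+1/s)-s/(2s+1)>0$.

Follower $i$ stores the latest delivered value of each channel in a vector $\hat\xi_i$. It \emph{moves} as soon as every channel has been delivered at a time later than its previous move, if any. Its $n$th move is
\begin{equation}\label{eq:law}
v_i(k)=\psi_n\big(|\hat\xi_i|_d\big)\diag(d)\,\sgn(\hat\xi_i).
\end{equation}
At all other times $v_i(k)=0$. The factor $n^{-1/2}$ removes the need to tune a gain to the graph. The logarithm restores an exponential rate.

Put $k_0=0$. \emph{Round} $t$ is the shortest interval $[k_t,k_{t+1})$ in which every channel of every follower is delivered. Each follower moves at least once in each round.

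\begin{theorem}\label{t:suff}
Let Assumptions~\ref{a:graph} and~\ref{a:plant} hold, with $\gamma<\gamma^*$ and $0\le\epsilon<1$. Under \eqref{eq:law}, every run with a bounded reference satisfies
\begin{equation}\label{eq:contain}
\limsup_{k\to\infty}|x_i(k)-c|_d\le\limsup_{k\to\infty}|y_d(k)-c|_d
\end{equation}
for all $i$ and all $c\in\mathbb R^p$. In particular, \eqref{eq:law} solves the exact URABC problem. If the reference is eventually constant and $k_t=O(t)$, the errors decay exponentially. Bernoulli attacks satisfy $k_t=O(t)$ almost surely.
\end{theorem}

\begin{proof}
By Lemma~\ref{l:norm}(a), the input \eqref{eq:law} satisfies $|(E_iv_i)_r|\le(\gamma/\gamma^*)|v_{i,r}|$. So a move changes $x_{i,r}/d_r$ in the direction $\sgn\hat\xi_{i,r}$, by between $1-\gamma/\gamma^*$ and $2$ times $\psi_n(|\hat\xi_i|_d)$. We use nothing else about the plant. We may therefore rescale and translate so that $d=\mathbf 1$ and $c=0$. Fix $Y\ge0$ with $|y_d(k)|\le Y$ for all large $k$.

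Write $\xi_i=\theta_i(z_i-x_i)$, where $|\theta_i(k)-1|\le\epsilon$ and $z_i=\sum_jP_{ij}(k)x_j$ is a convex combination. There is $\omega\in(0,1]$ with $P_{ij}(k)\ge\omega$ on every edge. Let $D_i$ be the depth of $i$ in the spanning tree. Put $\pi_i=1-(\omega/2)^{D_i}$, so that $\pi_0=0$, and put $\mu=(\omega/2)^N$. The edge from the parent of $i$ gives
\begin{equation}\label{eq:pi}
\sum\nolimits_jP_{ij}(k)\pi_j\le1-\omega(\omega/2)^{D_i-1}\le\pi_i-\mu .
\end{equation}

\emph{One move.} Let $V>0$. Consider a move whose stored values were all measured at times when
\begin{equation}\label{eq:V}
|x_j|\le Y+V\pi_j,\qquad j=0,\dots,N,
\end{equation}
and whose index $n$ satisfies
\begin{equation}\label{eq:small}
2\psi_n(4Y+4V)\le\mu V/2 .
\end{equation}
At those times $|z_i|\le Y+V(\pi_i-\mu)$ by \eqref{eq:pi}, and $x_i$ has not changed since. Also $|\hat\xi_i|\le4Y+4V$. Put $U_i=Y+V(\pi_i-\mu/2)$ and $c_0=(1-\gamma/\gamma^*)(1-\epsilon)$. Then:

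(i) An increase of $x_{i,r}$ starts at or below $Y+V(\pi_i-\mu)$, so it ends at or below $U_i$.

(ii) If $x_{i,r}>U_i$, then $\hat\xi_{i,r}<-(1-\epsilon)\mu V/2$. Hence $x_{i,r}$ decreases by at least $\frac12c_0\mu V\sqrt{\ln(2+1/V)/n}$.

The symmetric statements hold for $-x_{i,r}$. Note also that a move after round $t$ has $n>t$ and uses only values measured after time $k_t$.

\emph{Boundedness.} Choose $t_*$ so that $|y_d|\le Y$ from time $k_{t_*}$ on and $16\sqrt{(\ln3)/t_*}\le\mu/2$. Then \eqref{eq:small} holds whenever $n>t_*$ and $V\ge\max(1,Y)$. Choose such a $V=V_0$ for which \eqref{eq:V} holds on $[k_{t_*},k_{t_*+1}]$. By (i) and induction on $k$, it holds forever after.

\emph{Contraction.} Suppose that \eqref{eq:V} holds from time $k_t$ on and that \eqref{eq:small} holds for $n>t$. Take $t'$ such that, for every follower,
\begin{equation}\label{eq:progress}
c_0\sqrt{\ln(2+1/V)}\,\sum n^{-1/2}\ge1,
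\end{equation}
where the sum is over its moves in rounds $t+1,\dots,t'-1$. By (i) and (ii), $|x_i|\le U_i$ from time $k_{t'}$ on. So \eqref{eq:V} then holds with $(1-\mu/2)V$ in place of $V$. For fixed $V$, \eqref{eq:small} holds for all large $n$, and $\sum n^{-1/2}$ diverges. The step can therefore be repeated indefinitely, which proves \eqref{eq:contain}.

\emph{Rate.} Take $c$ to be the final reference, so that $Y=0$, and let $k_t\le C_0t$. Put $V_j=(1-\mu/2)^jV_0$. There are $c_1,c_2>0$ with
\[
c_1(j+1)\le\ln(2+1/V_j)\le c_2(j+1).
\]
Apply the contraction step with $V=V_j$, $t=K(j+1)$ and $t'=K(j+2)$, where $K\ge t_*$ is an integer. Condition \eqref{eq:small} holds if $K\ge256c_2/\mu^2$. The sum in \eqref{eq:progress} has at least $K-1$ terms, each with $n\le C_0K(j+2)$. So the left side of \eqref{eq:progress} is at least $c_0(K-1)\sqrt{c_1/(2C_0K)}$, which exceeds $1$ for large $K$. By induction, $|x_i(k)|\le V_j$ for $k\ge C_0K(j+1)$.

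Under Bernoulli attacks the round lengths are independent and identically distributed with finite mean. The strong law of large numbers gives $k_t=O(t)$.
\end{proof}

\section{Impossibility Above the Threshold}

Throughout this section $\gamma>\gamma^*$. We first show that a follower can be forced out of any box in which its target can be placed at will. Averaging then turns this overshoot into exponential amplification of small measurement errors. Finally, two amplifiers are connected in a loop.

We use only the following two consequences of regulation.

\begin{lemma}\label{l:live}
Let $\epsilon>0$ and let the protocol be regulating. Take a follower with any finite sequence of past data and any current position. From now on let $E=0$, and let its channels be delivered one at a time, each infinitely often.

(a) If each value delivered in channel $r$ is $c_r-x_r(k)$, for a fixed vector $c$, then $x(k)\to c$.

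(b) If each value delivered in channel $r$ is $\rho_r$, for a fixed vector $\rho$ with nonzero entries, then $x(k)$ does not converge.

Both statements also hold for $\epsilon=0$ if the protocol achieves $x_i-y_d\to0$ on the nominal star in every run with a convergent reference.
\end{lemma}

\begin{proof}
The past data determine the past inputs. On the nominal star, choose the initial output so that these inputs lead to the given position. Choose the past reference so that it reproduces the data. Setting $y_d=c$ afterwards proves (a).

For (b), suppose $x(k)\to\bar x$ and put $c=\bar x+\rho$. From some time on, each delivered value equals $(1+\delta(k))(c_r-x_r(k))$ with $|\delta(k)|\le\epsilon$. Treat the earlier values as past data. Then $x(k)\to c\ne\bar x$, a contradiction. For $\epsilon=0$, use the convergent reference $x(k)+\rho$ instead.
\end{proof}

\subsection{A ladder with measurement errors}

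Fix $\lambda\in(0,1)$ and a positive vector $\eta$. A \emph{ladder} has layers $t=1,\dots,L$ of two followers each. They obey \eqref{eq:plant} and run a protocol with properties (a) and (b) of Lemma~\ref{l:live}. The \emph{target} of layer $1$ is $z_1=0$. The target $z_{t+1}$ is $\lambda/2$ times the sum of the two positions in layer $t$.

In each step an adversary chooses the matrices $E_i$ and may deliver one channel $r$ to one follower. If that follower is in layer $t$ and has position $x$, the delivered value may be
\begin{equation}\label{eq:show}
c-x_r\quad\text{for any }c\text{ with }|c-z_{t,r}|\le\eta_r .
\end{equation}
We say that the adversary \emph{shows} $c$.

A \emph{state} consists of the time, the positions and all past data. The initial state is arbitrary. A \emph{continuation} is a finite, possibly empty, sequence of steps. A \emph{later state} is one reached by a continuation from the current state. A follower is \emph{idle} while it receives nothing and has $E=0$. An idle follower may still move.

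A follower is unaffected by its partner and by the subsequent layers. These can therefore be left idle whenever we steer it.

\begin{definition}
A number $c$ is \emph{showable} at $(t,r)$ if every later state has a continuation that ends with $|z_{t,r}-c|\le\eta_r$. It is \emph{holdable} at $(t,r)$ if every later state has a continuation after which $|z_{t,r}-c|\le3\eta_r/4$ for as long as layers $1,\dots,t-1$ stay idle.
\end{definition}

These continuations need to act only on layers $1,\dots,t-1$. Holdable numbers are showable, and both properties persist when we pass to a later state.

\begin{lemma}\label{l:park}
(a) Let $c_r$ be showable at $(t,r)$ for each $r$, and let $\tau>0$. From every later state, either follower of layer $t$ can be \emph{parked} at $c$ with tolerance $\tau$. This means that after some continuation it stays within $\tau$ of $c$ for as long as it is idle.

(b) The interval $[-\eta_r/2,\eta_r/2]$ is holdable at every $(t,r)$. If $t<L$ and $c,c'$ are showable at $(t,r)$, then every number within $\eta_r/2$ of $\lambda(c+c')/2$ is holdable at $(t+1,r)$.
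\end{lemma}

\begin{proof}
(a) Keep $E=0$ for the follower and show it $c_1,\dots,c_p$ in turn. If it is not yet parked, leave it idle until $|x-c|>\tau$, and repeat. Infinitely many repetitions would contradict Lemma~\ref{l:live}(a).

(b) The first claim is clear for $t=1$. Assume it for layer $t$. By (a), the two followers of that layer can be parked, one after the other, at $ce_r$ and $c'e_r$ with tolerance $\eta_r/4$. This proves the second claim. Taking $c=c'=0$ gives the first claim for layer $t+1$.
\end{proof}

Fix $\kappa\in(0,1/2)$ such that
\[
\vartheta:=\frac{1+2\kappa}{1-2\kappa}<\frac{\gamma}{\gamma^*}.
\]
The next lemma is the main step. Its margin $\kappa$ depends neither on the protocol nor on the shape of the box.

\begin{lemma}\label{l:over}
For each $r$, let all of $[a_r,b_r]$ be holdable at $(t,r)$, with $\ell_r=b_r-a_r>0$. From every later state, a given follower of layer $t$ can be driven out of
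\[
C=\prod\nolimits_r[a_r-\kappa\ell_r,\ b_r+\kappa\ell_r].
\]
\end{lemma}

\begin{proof}
Suppose that from some later state every continuation keeps the follower in $C$. Starting there, we construct an infinite data sequence that contradicts Lemma~\ref{l:live}(b).

\emph{Parallel continuations.} The follower's data determine its inputs $v(k)$. Let $x(k)$ be the resulting position when $E=0$. Define
\[
\sigma_r(k)=\begin{cases}
+1,&x_r(k)\le a_r+\kappa\ell_r,\\
-1,&x_r(k)\ge b_r-\kappa\ell_r,\\
\sigma_r(k-1),&\text{otherwise},
\end{cases}
\]
with the value $+1$ before the start. A \emph{trip} of channel $r$ is a maximal time interval on which $\sigma_r$ is constant.

We maintain $p+1$ continuations, called \emph{worlds}, in which the follower receives the same data at the same times. In world $0$ it has $E=0$. At the start of each trip of channel $r$, world $r$ is replaced by a copy of world $0$. During that trip, world $r$ uses Lemma~\ref{l:norm}(b) to set
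\[
E(k)v(k)=-\sigma_r\gamma\beta_r(v(k))e_r .
\]
So the position in world $r$ differs from $x(k)$ only in channel $r$. The difference there is $-\sigma_r\gamma\sum\beta_r(v)$, summed over the steps of the trip so far.

\emph{The total input is bounded.} The positions in worlds $0$ and $r$ both lie in $C$, including at the moment just before a replacement. Hence each trip, finished or not, satisfies
\[
\gamma\sum\beta_r(v(k))\le(1+2\kappa)\ell_r .
\]
Each finished trip other than the first also satisfies $\sum|v_r(k)|\ge(1-2\kappa)\ell_r$. Let $T_r=\sum|v_r(k)|$, summed over all steps constructed so far. Adding over trips and using Lemma~\ref{l:norm}(a) gives
\[
\gamma\beta_r(T)\le\gamma\sum\beta_r(v(k))\le\vartheta T_r+4\ell_r
\]
for every $r$. By \eqref{eq:star}, some $r$ has $T_r\le\gamma^*\beta_r(T)$. For this $r$,
\begin{equation}\label{eq:T}
(\gamma-\vartheta\gamma^*)\beta_r(T)\le4\ell_r .
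\end{equation}
Since each $\beta_r$ is a norm, $|T|$ is bounded independently of the length of the construction.

\emph{The next delivery.} We serve the channels cyclically. Let $r$ be the next one. If nothing more were delivered, all worlds could be extended forever. By \eqref{eq:T}, the inputs would then be summable. So the signs would eventually be constant, and channel $r$ of the position in world $j$ would have a limit $\bar x_r^j$.

Deliver nothing until the last sign change has passed and, in every world, channel $r$ stays within $\eta_r/4$ of its limit. If $\sigma_r=+1$, then
\[
a_r-\kappa\ell_r\le\bar x_r^j\le\bar x_r^0\le b_r-\kappa\ell_r .
\]
The case $\sigma_r=-1$ is symmetric. In both cases $c^j=\bar x_r^j+\sigma_r\kappa\ell_r$ lies in $[a_r,b_r]$.

In each world $j$, steer the earlier layers so as to hold $c^j$. This does not affect the follower. When all $p+1$ worlds are ready, deliver the value $\sigma_r\kappa\ell_r$ in channel $r$, at the same time in all of them. In world $j$ this shows a number within $\eta_r/4$ of $c^j$, hence within $\eta_r$ of $z_{t,r}$. So \eqref{eq:show} holds in every world.

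\emph{Contradiction.} Repeat forever. By \eqref{eq:T}, $x(k)$ converges and the signs are eventually constant. From then on, channel $r$ always delivers the nonzero constant $\sigma_r\kappa\ell_r$. This contradicts Lemma~\ref{l:live}(b) in world $0$.
\end{proof}

The protocol decides which channel overshoots and by how much. We therefore measure growth by a product over the channels. Put
\begin{equation}\label{eq:nu}
\nu=\inf_{R\ge\kappa/2}\frac{\log_2(1+R/2)}{\log_2(2R+2)+2}>0,
\end{equation}
and from now on take $\lambda=2^{-\nu/(2p)}$.

\begin{lemma}\label{l:amp}
From any state, at least one of the following holds.

(A) The positions in later states are unbounded.

(B) After some continuation there are, for each $r$, two numbers showable at $(L,r)$ at a distance $W_r>0$, and
\[
\prod\nolimits_rW_r\ge2^{\nu(L-1)/2}\prod\nolimits_r\eta_r .
\]
\end{lemma}

\begin{proof}
Assume that (A) fails. Suppose that intervals $[a_r,b_r]$ are holdable at layer $t$, with lengths satisfying
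\begin{equation}\label{eq:vol}
\prod\nolimits_r\ell_r\ge2^{\nu(t-1)/2}\prod\nolimits_r\eta_r .
\end{equation}
This is true for $t=1$. If $t=L$, we are done, so let $t<L$.

\emph{A repeatable overshoot.} Consider the positions outside $C$ that the first follower of layer $t$ takes in later states. They form a bounded set. Cover it by finitely many cubes of half-width $\tau=\min_r\eta_r$, centered in the set. If some cube cannot be reached from some later state, pass to that state and discard the cube. It stays unreachable. Repeat as long as possible. By Lemma~\ref{l:over}, at least one cube survives, and it can be reached from every later state.

Its center $c^*$ lies outside $C$. Say $c_r^*>b_r+\kappa\ell_r$; the other case is symmetric. From any later state we can park the partner at $b_re_r$ with tolerance $\tau$, and then drive the first follower into the cube. Hence
\[
\lambda(b_r+c_r^*)/2=\lambda(b_r+R\ell_r),\qquad\text{where }R\ge\kappa/2,
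\]
is showable at $(t+1,r)$.

\emph{Filling the gap.} Apply Lemma~\ref{l:park}(b) repeatedly. At layer $t+1+j$, each interval $\lambda^{j+1}[a_s,b_s]$ is holdable in its channel $s$. In channel $r$, all numbers
\begin{equation}\label{eq:dyadic}
\lambda^{j+1}\big((1-\alpha)c+\alpha(b_r+R\ell_r)\big)
\end{equation}
with $c\in[a_r,b_r]$ and $\alpha\in2^{-j}\mathbb Z\cap[0,1]$ are showable. They are holdable if $j\ge1$.

Let $J=\lceil\log_2(2R+2)\rceil$. By \eqref{eq:nu}, $1+R/2\ge2^{\nu(J+1)}$.

Suppose first that $t+J+1\le L$. Take $j=J$ and omit the factor $\lambda^{J+1}$ for the moment. For each $\alpha\le1/2$, the numbers \eqref{eq:dyadic} form an interval of length at least $\ell_r/2$. Consecutive left endpoints differ by $2^{-J}(1+R)\ell_r\le\ell_r/2$. So these intervals cover $[a_r,b_r+R\ell_r/2]$. The product of the lengths is thus multiplied by
\[
\lambda^{p(J+1)}(1+R/2)\ge2^{\nu(J+1)/2}.
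\]
Hence \eqref{eq:vol} holds at layer $t+J+1$, and we repeat the argument there.

If instead $t+J+1>L$, use $\alpha=0$ and $\alpha=1$ at layer $L$. This gives $W_r=\lambda^{L-t}(1+R)\ell_r$, and $W_s=\lambda^{L-t}\ell_s$ for $s\ne r$. Since $1+R\ge2^{\nu(L-t)}$, (B) follows.
\end{proof}

\subsection{Closing the loop}

\begin{theorem}\label{t:nec}
Let Assumption~\ref{a:plant} hold, with $\gamma>\gamma^*$ and $0<\epsilon<1$. There is a network satisfying Assumption~\ref{a:graph} on which, for every regulating protocol and all initial outputs, some run has
\[
\limsup_{k\to\infty}\max_i|x_i(k)-y_d(k)|=\infty .
\]
Hence no protocol solves the exact URABC problem. In this network every follower is pinned to the leader and has at most three other neighbors. For fixed $p$ and $\gamma/\gamma^*$, it has $O(1+\log(1/\epsilon))$ followers.
\end{theorem}

\begin{proof}
\emph{The network.} Put $\bar w=(1-\lambda)/2$ and
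\[
L=1+\Big\lceil\frac2\nu\Big(1+p\log_2\frac4{\epsilon\bar w}\Big)\Big\rceil .
\]
Take two blocks, each with $L$ layers of two followers. Call the first follower in the last layer of a block its \emph{register}. A follower in layer $1$ gives weight $1/2$ to the leader and $1/2$ to the register of the other block. Every other follower gives weight $\bar w$ to each of these two, and weight $\lambda/2$ to each follower of the preceding layer.

\emph{One block acts as a ladder.} Let $y_d=0$. Suppose that one register $Q$ is parked at a vector $\zeta$ with nonzero entries, with tolerance $\epsilon\min_r|\zeta_r|/4$. Keep its block idle and call the other block \emph{active}.

In the active block use the shifted positions $\tilde x_i=x_i-\zeta/2$, and let $z_t$ be the ladder targets formed from them. For a follower $i$ in layer $t$, choose $\delta_{iQ}=-\delta_{i0}=\delta$ and all other link errors zero. Since $\lambda/2+\bar w=1/2$, equation \eqref{eq:xi} becomes
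\begin{equation}\label{eq:trim}
\xi_i=z_t-\tilde x_i+w_{i0}\big(x_Q-\zeta+\delta x_Q\big).
\end{equation}
We have $|x_{Q,r}-\zeta_r|\le\epsilon|\zeta_r|/4$ and $|x_{Q,r}|\ge3|\zeta_r|/4$. So, as $\delta$ ranges over $[-\epsilon,\epsilon]$, channel $r$ of the last term in \eqref{eq:trim} takes every value of modulus at most
\[
\eta_r:=\epsilon\bar w|\zeta_r|/2 .
\]
Only one channel is delivered at a time. Hence every continuation of the ladder with this $\eta$ can be realized in the active block.

\emph{Stage $j$.} First deliver every channel once to every active follower. Then apply Lemma~\ref{l:amp}.

In case (A), drive some unshifted position beyond norm $j$, and put $\zeta'=\zeta/2$. This vector is $0$ in shifted coordinates, so its entries are showable.

In case (B), choose in each channel the one of the two showable numbers whose unshifted value $\zeta_r'$ has larger modulus. Then $|\zeta_r'|\ge W_r/2$, and by the choice of $L$,
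\[
\prod_r|\zeta_r'|\ge2^{\nu(L-1)/2}\Big(\frac{\epsilon\bar w}4\Big)^p\prod_r|\zeta_r|\ge2\prod_r|\zeta_r| .
\]

In both cases $\zeta'$ has nonzero entries. By Lemma~\ref{l:park}(a), park the active register at $\zeta'$ with tolerance $\epsilon\min_r|\zeta_r'|/4$. Exchange the roles of the blocks and begin stage $j+1$.

\emph{The start.} A register is pinned, so the choice of $y_d(k)$ lets us show it any number. The proof of Lemma~\ref{l:park}(a) therefore parks it at $\mathbf 1$, with tolerance $\epsilon/4$, in finite time. Set $y_d=0$ from then on and begin stage $1$.

The reference is eventually constant. Each channel of each follower is delivered in every second stage, so the attack is non-permanent. If case (A) occurs infinitely often, the positions are unbounded. Otherwise $\prod_r|\zeta_r|\to\infty$, and again the positions are unbounded.
\end{proof}

The threshold remains when the link gains are exact. The following bound should be compared with \eqref{eq:contain}, which does not depend on the network.

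\begin{corollary}\label{c:exact}
Let $\gamma>\gamma^*$ and $\epsilon=0$. For every $L$ there is an acyclic network of $2L$ followers, satisfying Assumption~\ref{a:graph}, with the following property. Take any protocol that achieves $x_i-y_d\to0$ on the nominal star in every run with a convergent reference. Then some run with a time-varying reference $|y_d(k)|\le1$ has
\[
\limsup_{k\to\infty}\max_i|x_i(k)|\ge\tfrac13(1-\lambda)\lambda^{-(L-1)} .
\]
Here $\lambda<1$ depends only on $p$ and $\gamma/\gamma^*$.
\end{corollary}

\begin{proof}
Use one block, with the same weights $\lambda/2$ between layers and no register links. Give the leader weight $1$ in layer $1$ and weight $1-\lambda$ elsewhere. The reference realizes \eqref{eq:show} with $\eta_r=1-\lambda$. In case (A) of Lemma~\ref{l:amp}, a position can be driven beyond the stated bound. In case (B), some $W_r\ge(1-\lambda)\lambda^{-(L-1)}$, and Lemma~\ref{l:park}(a) brings a follower to norm at least $W_r/3$. Deliver all channels once and repeat.
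\end{proof}

Arbitrarily large errors also occur for smooth time-invariant plants under the random attacks of \cite{source}.

\begin{corollary}\label{c:smooth}
Let $\gamma>\gamma^*$ and $0<\epsilon<1$. There is a network on which, for every regulating protocol, all initial outputs and every $b>0$, the following holds. There are smooth maps $F_i$ with $\|F_i\|\le\gamma$, admissible link errors, and an eventually constant reference bounded independently of $b$, such that the agents
\[
y_i(k+1)=y_i(k)+\big(I+F_i(y_i(k))\big)B_i\,\Delta u_i(k)
\]
have $\sup_{i,k}|x_i(k)-y_d(k)|>b$ with positive probability under every Bernoulli attack.
\end{corollary}

\begin{proof}
Apply the construction of Theorem~\ref{t:nec} with $\epsilon/2$ and some $\gamma'\in(\gamma^*,\gamma)$. Stop the run at a time after the start phase when the error exceeds $b$. Replace each $E_i(k)$ by $E_i(k)+\tau_{ik}I$, with small numbers $\tau_{ik}$, and keep the inputs. The positions change only slightly.

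Each delivered value can be restored. During the start phase, change the reference slightly. Afterwards, change $\delta$ in \eqref{eq:trim} slightly, which is possible because $x_{Q,r}\ne0$. The protocol therefore does produce the same inputs.

For $k<k'$, the difference $x_i(k')-x_i(k)$ is affine in $\tau_{ik}$ with slope $v_i(k)$. So, for generic $\tau_{ik}$, follower $i$ has distinct outputs at the finitely many times with $v_i(k)\ne0$. Bump functions with disjoint supports give a smooth $F_i$, with $\|F_i\|\le\gamma$, that takes the required values there. The finite attack pattern has positive probability.
\end{proof}

\begin{remark}
The attack in Theorem~\ref{t:nec} has no bound on its blackout lengths. The theorem therefore does not exclude convergence under duration-limited attacks, or almost sure convergence under Bernoulli attacks. It concerns the whole class in Assumption~\ref{a:plant}, and a smaller class of plants may be easier. It also does not cover protocols that randomize, know the graph, or measure $y_i$ separately.
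\end{remark}

\section{Examples}

For the matrix norm induced by $\ell^\alpha$, $1\le\alpha\le\infty$, we have $\beta_r(v)=\|v\|_\alpha$, attained by a matrix with one nonzero row. Hence $d=\mathbf 1$ is optimal in \eqref{eq:star}, and
\[
\gamma^*=p^{-1/\alpha}.
\]
In particular, $\gamma^*=1/\sqrt p$ for the spectral norm.

A lone follower can do better. Suppose that it waits for all channels and applies $v=\hat\xi$. Once the reference is constant, each move multiplies its error by $I-(I+E)\Theta$, where $\Theta$ is diagonal with entries in $[1-\epsilon,1+\epsilon]$. This matrix has induced norm at most $\epsilon+\gamma(1+\epsilon)$. So any $\gamma<1$ is tolerated when $\epsilon$ is small.

For instance, take $p=2$, the spectral norm, $\gamma=0.8$ and $\epsilon=0.05$. A lone follower contracts its error by a factor of at most $0.89$ per move, under every non-permanent attack. Yet $0.8>1/\sqrt2$, so no protocol works on all networks. With $\gamma=0.7$, the algorithm \eqref{eq:law} works on all of them.

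Attacks on separate channels can be strictly stronger than attacks on whole packets. For $p=2$ and $\alpha=1$ we have $\gamma^*=1/2$. If the two channels are always blocked together, the followers can work with the sum and the difference of the channels. In those coordinates the $\ell^1$ norm becomes the $\ell^\infty$ norm, and Theorem~\ref{t:suff} applies for every $\gamma<1$.

\section{CONCLUSION}

For sign-invariant PPJM uncertainty, fluctuating link gains and non-permanent channel-wise DoS attacks, we have located the threshold of the exact URABC problem. Strict scaled diagonal dominance allows a simple algorithm with no global information. Without weak scaled dominance, no deterministic graph-independent protocol succeeds. The boundary case, randomized protocols, and the general threshold for whole-packet attacks remain open.

\begin{thebibliography}{18}

\bibitem{altafini}
C.~Altafini, ``Consensus problems on networks with antagonistic interactions,'' \emph{IEEE Trans. Autom. Control}, vol.~58, no.~4, 2013.

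\bibitem{guo}
X.~Guo, J.~Liang, and J.~Lu, ``Asymmetric bipartite consensus over directed networks with antagonistic interactions,'' \emph{IET Control Theory Appl.}, vol.~12, no.~17, 2018.

\bibitem{bu}
X.~Bu, Z.~Hou, and H.~Zhang, ``Data-driven multiagent systems consensus tracking using model free adaptive control,'' \emph{IEEE Trans. Neural Netw. Learn. Syst.}, vol.~29, no.~5, 2018.

\bibitem{houjin}
Z.~Hou and S.~Jin, ``Data-driven model-free adaptive control for a class of MIMO nonlinear discrete-time systems,'' \emph{IEEE Trans. Neural Netw.}, vol.~22, no.~12, 2011.

\bibitem{depersis}
C.~De~Persis and P.~Tesi, ``Input-to-state stabilizing control under denial-of-service,'' \emph{IEEE Trans. Autom. Control}, vol.~60, no.~11, 2015.

\bibitem{cao}
W.~Cao, L.~Liu, D.~Zhang, and G.~Feng, ``Distributed resilient fixed-time control for cooperative output regulation of MASs over directed graphs under DoS attacks,'' arXiv:2604.13394, 2026.

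\bibitem{ma}
Y.-S.~Ma, W.-W.~Che, C.~Deng, and Z.-G.~Wu, ``Distributed model-free adaptive control for learning nonlinear MASs under DoS attacks,'' \emph{IEEE Trans. Neural Netw. Learn. Syst.}, vol.~34, no.~3, 2023.

\bibitem{source}
Y.~Zhang, Y.~Wang, J.~Zhao, and S.~Zuo, ``Resilient model-free asymmetric bipartite consensus for nonlinear multi-agent systems against DoS attacks,'' arXiv:2309.17411, 2023.

\bibitem{chazan}
D.~Chazan and W.~Miranker, ``Chaotic relaxation,'' \emph{Linear Algebra Appl.}, vol.~2, 1969.

\bibitem{rotation}
``On the stability of consensus control under rotational ambiguities,'' arXiv:2409.11979, 2024.

\bibitem{xie}
L.-L.~Xie and L.~Guo, ``How much uncertainty can be dealt with by feedback?'' \emph{IEEE Trans. Autom. Control}, vol.~45, no.~12, 2000.

\bibitem{liu}
Z.~Liu, ``A game-theoretic characterization of feedback capability for fully coupled vector-valued nonparametric systems,'' arXiv:2608.08028, 2026.

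\bibitem{farnam}
A.~Farnam and A.~Sarlette, ``Towards a comprehensive impossibility result for string stability,'' arXiv:1804.04858, 2018.

\bibitem{kirkpatrick}
D.~Kirkpatrick, I.~Kostitsyna, A.~Navarra, G.~Prencipe, and N.~Santoro, ``Separating bounded and unbounded asynchrony for autonomous robots: Point convergence with limited visibility,'' arXiv:2105.13042, 2021.

\bibitem{senejohnny}
D.~Senejohnny, P.~Tesi, and C.~De~Persis, ``A jamming-resilient algorithm for self-triggered network coordination,'' \emph{IEEE Trans. Control Netw. Syst.}, vol.~5, no.~3, 2018.

\bibitem{bertsekas}
D.~P.~Bertsekas and J.~N.~Tsitsiklis, \emph{Parallel and Distributed Computation: Numerical Methods}. Prentice-Hall, 1989.

\bibitem{blum}
L.~Blum and M.~Blum, ``Toward a mathematical theory of inductive inference,'' \emph{Information and Control}, vol.~28, 1975.

\bibitem{flp}
M.~J.~Fischer, N.~A.~Lynch, and M.~S.~Paterson, ``Impossibility of distributed consensus with one faulty process,'' \emph{J. ACM}, vol.~32, no.~2, 1985.

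\end{thebibliography}
\end{document}
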